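\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\|#1\|_{\rm av}}
\newcommand{\Pk}{{\rm P}_k}

\begin{document}

\title{Tight conditional lower bounds for maximizing the sum of two generalized Rayleigh quotients over subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sum of two generalized Rayleigh quotients can be maximized to accuracy $\epsilon$ by solving $O(1/\epsilon)$ semidefinite programs. We determine how far this extends when the vector is replaced by a $k$-dimensional subspace of $\R^n$ and each quotient by its ratio-trace form. We assume bounded numerators and well-conditioned denominators, and divide the objective by $k$. There is an absolute constant $\epsilon_0>0$ such that accuracy $\epsilon_0$ is NP-hard to attain. Under the exponential time hypothesis, it cannot be attained in time $2^{o(k^2)}L^{O(1)}$, where $L$ is the input length, nor in polynomial time once $k/\sqrt{\log n}$ is allowed to tend to infinity. Under the same hypothesis, accuracy $\epsilon$ cannot be attained in time $\phi(k)(L/\epsilon)^{o(k^2)}$ for any computable $\phi$. Conversely, we give a randomized algorithm with running time $(1/\epsilon)^{O(k^2)}L^{O(1)}$.

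\medskip\noindent
{\bf Keywords:} fractional programming, Rayleigh quotient, ratio trace, hardness of approximation.

\noindent
{\bf Mathematics Subject Classification:} 90C32, 90C26, 90C60.
\end{abstract}

\section{Introduction}

Let $B,D,W,V$ be symmetric $n\times n$ matrices with $W,V\succ0$. We study the problem
\[
({\rm SRQ}_k)\qquad \max_{X\in\R^{n\times k},\ {\rm rank}\,X=k}\
\tr\big((X^TWX)^{-1}X^TBX\big)+\tr\big((X^TVX)^{-1}X^TDX\big).
\]
Each term is the generalized Rayleigh quotient of the column space of $X$ \cite{AMS}. It is also the usual Fisher criterion for $k$ discriminant directions \cite{Fu}, and on its own it is maximized by $k$ leading generalized eigenvectors. A change of variables makes $V=I$. Dividing by $k$, we arrive at
\[
(\Pk)\qquad \max\ f(X)=\frac1k\tr\big((X^TWX)^{-1}X^TBX+X^TDX\big)\quad{\rm s.t.}\quad X^TX=I_k .
\]
To give additive errors a meaning, we scale the data so that
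\begin{equation}\label{norm}
\|B\|\le1,\qquad \|D\|\le1,\qquad \kappa^{-1}I\preceq W\preceq I .
\end{equation}

The case $k=1$ was introduced by Zhang \cite{Zh} in connection with sparse Fisher discriminant analysis. Nguyen, Sheu and Xia \cite{NSX} reduced it to a search over one parameter, with a semidefinite program (SDP) for each evaluation. Wang, Wang and Xia \cite{WWX} proved that their saw-tooth branch-and-bound method reaches accuracy $\epsilon$ after $O(1/\epsilon)$ such evaluations. Wang and Xia \cite{WX} later gave a linear-time approximation algorithm.

Discriminant analysis with several classes calls for several directions, so it is natural to ask how much of the guarantee of \cite{WWX} survives for $k>1$. There are still only two ratios, and $X^TWX$ may be assumed diagonal. One might therefore hope for a search over $O(k)$ parameters, or even for a fully polynomial scheme. The best general bound that we know is $n^{O(k^2)}$, which follows from work of Grigoriev and Pasechnik \cite{GP}; see Remark \ref{rem:GP}.

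We know of no earlier lower bound for $(\Pk)$. Lai, Lim and Ye \cite{LLY} proved that quadratic optimization over the Grassmannian is NP-hard, even for $k=1$, but their objectives involve a growing number of quadratic forms. Shu \cite{Shu} proved NP-hardness of the unbalanced Procrustes problem, which also has few data matrices but a different objective.

In this paper, we show that the correct exponent is of order $k^2$. Let $L$ be the bit length of the input. The following statements hold for rational data satisfying (\ref{norm}) with $\kappa=2$.
\begin{itemize}
\item For an absolute constant $\epsilon_0>0$, approximating the optimal value within $\epsilon_0$ is NP-hard. Under the exponential time hypothesis (ETH), it is impossible in time $2^{o(k^2)}L^{O(1)}$. Under ETH it is also impossible in polynomial time if $k/\sqrt{\log n}$ may tend to infinity, however slowly (Theorem \ref{thm:fixed}).
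\item Under ETH, accuracy $\epsilon$ cannot be attained in time $\phi(k)(L/\epsilon)^{o(k^2)}$ for any computable $\phi$ (Theorem \ref{thm:var}).
\item A randomized algorithm attains accuracy $\epsilon$ in time $(1/\epsilon)^{O(k^2)}L^{O(1)}$. For fixed $\epsilon$, this is polynomial when $k=O(\sqrt{\log n})$ (Theorem \ref{thm:alg}).
\end{itemize}
The reductions are deterministic, so the lower bounds apply to randomized algorithms under the randomized forms of the hypotheses. They concern the growth in $k$ and say nothing about the best rate for $k=1$.

Section 2 collects the known results that we use. Section 3 shows that two Rayleigh quotients can express a system of quadratic matrix equations. Section 4 proves the lower bounds, Section 5 gives the algorithm, and Section 6 concludes.

We write $v(\Pk)$ for the optimal value and $A\bullet A'=\tr(A^TA')$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a matrix with $d$ columns, we put $\av{A}=\|A\|_F/\sqrt d$. An \emph{isometry} is a matrix with orthonormal columns. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The letter $\omega$ denotes a positive, computable, nondecreasing and unbounded function, and $o(k^2)$ means $k^2/\omega(k)$ for some such $\omega$.

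\section{Preliminaries}

We begin with two elementary estimates. If $U,U'$ are isometries of the same size with $d$ columns, and $G,G'$ are orthogonal, then
\begin{equation}\label{iso}
\av{U-U'}^2\le2\av{I-U^TU'},\qquad \av{GU-UG'}^2\le 2\av{U^TGU-G'}.
\end{equation}
The first inequality follows from $\av{U-U'}^2=\frac2d\tr(I-U^TU')$. The second is the first applied to $UG'$ and $GU$.

Every $A\in\R^{N\times d}$ with $N\ge d$ has a \emph{polar factor}, that is, an isometry $Y$ with $A=Y(A^TA)^{1/2}$. Comparing singular values gives
\begin{equation}\label{polar}
Y\bullet A=\|A\|_*,\qquad \|A-Y\|_F\le\|A^TA-I\|_F,\qquad \|A-Y\|_F^2\le\|A^TA-I\|_* .
\end{equation}
We also use the fact that an $l\times l$ random matrix with independent centered entries in $[-1,1]$ has expected spectral norm $O(\sqrt l)$. The same holds for its symmetric analogue \cite[Section 4.4]{Ve}.

ETH asserts that 3-SAT has no subexponential-time algorithm. A \emph{constraint graph} consists of a multigraph with edge set $E$, a label set $[M]=\{1,\dots,M\}$, and a relation $R_e\subseteq[M]^2$ for each edge $e$. Let $\gamma$ be the least fraction of relations violated by a labeling of the vertices. We use three known results.

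\medskip\noindent
{\bf (F1)} \emph{There are constants $\gamma_0>0$ and $\Delta_0$ with the following property. For bipartite constraint graphs of maximum degree at most $\Delta_0$, distinguishing $\gamma=0$ from $\gamma\ge\gamma_0$ is NP-hard. Under ETH, it cannot be done in time $\phi(|E|)M^{O(1)}$ for any computable $\phi$.}

\medskip
For unrestricted graphs, these are the PCP theorem \cite{Di} and the theorem of Guruswami, Lin, Ren, Sun and Wu \cite[Theorem 1.2]{GLRSW}. The parameter in \cite{GLRSW} is the number $K$ of vertices. If a pair of vertices carries a fraction $x$ of the constraints, replace them by $\lceil xK^2\rceil$ copies of their conjunction, so that $|E|\le2K^2$. The degree reduction in \cite[Lemma 4.1]{Di} then bounds the degrees, keeps the labels, and multiplies $|E|$ by a constant. Finally, subdividing each edge by a vertex that holds both end labels makes the graph bipartite. Each step preserves $\gamma=0$ and loses at most a constant factor in $\gamma$.

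\medskip\noindent
{\bf (F2)} \cite{CHKX} \emph{Under ETH, no algorithm decides whether an $M$-vertex graph has a $K$-clique in time $\phi(K)M^{o(K)}$ with $\phi$ computable.}

\medskip\noindent
{\bf (F3)} (Selberg's theorem; see \cite[Section 4.4]{Lu}.) \emph{Let $g_1=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $g_2=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. There is $\lambda>0$ such that, for every prime $p$ and every real function $\psi$ on ${\rm SL}_2(\mathbb F_p)$ with mean $\bar\psi$,}
\[
\sum_{s=1,2}\sum_x\big(\psi(g_sx)-\psi(x)\big)^2\ge\lambda\sum_x\big(\psi(x)-\bar\psi\big)^2 .
\]
Pulling functions back to the group gives the same inequality on every set on which it acts transitively.

\section{Matrix equations as sums of two Rayleigh quotients}

Our hard instances all come from the following identity.

\begin{lem}\label{lem:id}
Let $S,T$ be symmetric with $0\prec S+T\preceq I$, and put
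\begin{equation}\label{data}
W=S+T,\qquad D=S-T,\qquad B=-S^2 .
\end{equation}
For an isometry $X$, let $P=XX^T$ and $R=(I-P)SX$. Then
\[
kf(X)=-\tr\Big((X^TWX)^{-1}\big(R^TR+(X^TTX)^2\big)\Big)\le-\|(I-P)SP\|_F^2-\|PTP\|_F^2 .
\]
\end{lem}
\begin{proof}
Write $\tilde A=X^TAX$. Since $\tilde W\tilde D+\tilde D\tilde W=2(\tilde S^2-\tilde T^2)$, we have $\tr\tilde D=\tr(\tilde W^{-1}(\tilde S^2-\tilde T^2))$. Also, $\tilde B=-\tilde S^2-R^TR$. This proves the equality. The inequality follows from $\tilde W^{-1}\succeq I$.
\end{proof}

Thus $v(\Pk)=0$ exactly when the quadratic form $T$ vanishes on some $k$-dimensional invariant subspace of $S$.

\begin{exam}
Let $S$ be diagonal with distinct entries in $(0,1)$, and let $T$ be a small positive multiple of the adjacency matrix of a graph. Then $v(\Pk)=0$ if and only if the graph has an independent set of size $k$.
\end{exam}

This example encodes only $k$ choices and gives no constant gap. To do better, we give $S$ multiple eigenvalues.

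A \emph{system of type $(h,m,N,d)$} has $h$ unknown isometries $Y_1,\dots,Y_h\in\R^{N\times d}$. For each pair $i\le j$, it has at most $m$ equations of the form
\[
\hat Y_i^TC\hat Y_j=0,\qquad\text{where } \hat Y=\begin{pmatrix}I_d\\Y\end{pmatrix},\quad C\text{ is rational},\quad\|C\|\le1 .
\]
Its \emph{residual} $\rho$ is the minimum, over all isometries, of the largest value $\av{\hat Y_i^TC\hat Y_j}$ among the equations. Note that $\rho\le2$.

\begin{thm}\label{thm:tr}
Given a system of type $(h,m,N,d)$, let $r=(2m+1)h$. In polynomial time one can construct a rational instance of $(\Pk)$ with $k=rd$ and $n=r(d+N)$ that satisfies (\ref{norm}) with $\kappa=2$ and has the following properties. If $\rho=0$, then $v(\Pk)=0$. In all cases,
\[
v(\Pk)\le-\frac{\rho^4}{10^8\,r^7}.
\]
\end{thm}
\begin{proof}
We use $r\times r$ block matrices with blocks of order $d+N$. The block indices are the pairs $(i,l)$ with $1\le i\le h$ and $0\le l\le2m$, also numbered $s=1,\dots,r$. Let $J=\diag(I_d,-I_N)$ and $S_0=\diag(I,2I,\dots,rI)$. Define the symmetric matrix $T_0$ as follows.
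\begin{itemize}
\item Every diagonal block is $J$, and so is the block in position $((i,0),(i,l))$ for $l\ge1$.
\item The matrix $C$ of the $l$-th equation for the pair $i\le j$ is placed in position $((i,l),(j,m+l))$.
\item All blocks not determined by these rules and by symmetry are zero.
\end{itemize}
Then $\|S_0\|,\|T_0\|\le r$. Take the data (\ref{data}) with
\[
S=\frac34I+\frac{S_0}{8r},\qquad T=\frac{T_0}{8r}.
\]
They satisfy (\ref{norm}) with $\kappa=2$.

For any isometries $Y_s\in\R^{N\times d}$, $s=1,\dots,r$, the matrix
\begin{equation}\label{Xp}
X'=2^{-1/2}\diag(\hat Y_1,\dots,\hat Y_r)
\end{equation}
is an isometry whose range is invariant under $S$. The blocks of $X'^TT_0X'$ are $\frac12\hat Y_s^T(T_0)_{st}\hat Y_t$, and $\hat Y_s^TJ\hat Y_t=I-Y_s^TY_t$. If the system has a solution, use its $i$-th isometry at every index $(i,l)$. Then $f(X')=0$, and $v(\Pk)=0$ by Lemma \ref{lem:id}.

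Now let $X$ be any feasible point. We round it to the form (\ref{Xp}). With $P=XX^T$, Lemma \ref{lem:id} gives
\begin{equation}\label{sig}
\sigma^2:=\|(I-P)S_0P\|_F^2+\|PT_0P\|_F^2\le-64r^2k\,f(X).
\end{equation}
Let $\bar P$ be the block diagonal part of $P$. The blocks of $S_0P-PS_0$ are $(s-t)P_{st}$, so
\[
k-\|\bar P\|_F^2=\|P-\bar P\|_F^2\le\|S_0P-PS_0\|_F^2\le2\sigma^2 .
\]
The matrix $G=\bar P^{1/2}$ satisfies $\bar P\preceq G\preceq I$ and $\|G\|_F^2=k$. Hence $\|G-P\|_F^2\le2k-2\bar P\bullet P\le4\sigma^2$, and
\[
\|GT_0G\|_F\le\|PT_0P\|_F+2r\|G-P\|_F\le5r\sigma .
\]
Let $K_s$ be the lower left $N\times d$ corner of $P_{ss}$. Then
\[
\|P_{ss}\|_F^2-4\|K_s\|_F^2=\tr(P_{ss}JP_{ss}J)=\|G_{ss}JG_{ss}\|_F^2 .
\]
The matrices $G_{ss}JG_{ss}$ are the diagonal blocks of $GT_0G$. Summing over $s$, we obtain
\[
4\sum_s\|K_s\|_F^2\ge k-27r^2\sigma^2 .
\]

Let $Y_s$ be a polar factor of $K_s$, define $X'$ by (\ref{Xp}), and put $P'=X'X'^T$. Since $\|K_s\|\le\|P_{ss}-\frac12I\|\le\frac12$, we have $\|K_s\|_*\ge2\|K_s\|_F^2$. Since $P_{ss}\succeq0$,
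\[
\tr(\hat Y_s^TP_{ss}\hat Y_s)=\tr(\hat Y_s^TJP_{ss}J\hat Y_s)+4\,Y_s\bullet K_s\ge8\|K_s\|_F^2 .
\]
Therefore $P\bullet P'\ge k-27r^2\sigma^2$, and $\|P-P'\|_F\le8r\sigma$. It follows that $\|X'^TT_0X'\|_F=\|P'T_0P'\|_F\le17r^2\sigma$. So, for all $s$ and $t$,
\[
\av{\hat Y_s^T(T_0)_{st}\hat Y_t}\le\beta:=34r^2\sigma/\sqrt d .
\]
By (\ref{iso}), $\av{Y_{(i,l)}-Y_{(i,0)}}\le\sqrt{2\beta}$. As $\|\hat Y_s\|=\sqrt2$, the isometries $Y_{(i,0)}$ satisfy every equation of the system within $\beta+4\sqrt\beta$. Together with $\rho\le2$, this gives $\rho\le5\sqrt\beta$. By (\ref{sig}),
\[
\rho^4\le 625\cdot34^2\,r^4\sigma^2/d\le-10^8r^7f(X). \qedhere
\]
\end{proof}

\begin{rem}
Replacing $(B,D)$ by $(W+B/2,\,D/2)$ preserves (\ref{norm}) for these instances and changes $f$ into $1+f/2$. Thus the lower bounds below also hold with positive semidefinite numerators, as in the Fisher criterion.
\end{rem}

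\section{Lower bounds}

In this section, we apply Theorem \ref{thm:tr} twice. For fixed accuracy we use one unknown with many columns. For variable accuracy we use many unknowns with one column each.

\subsection{Fixed accuracy}

We store a label from $[M]$ in an orthogonal matrix of order $O(\sqrt{\log M})$, and use expansion to force a solution to select whole matrices. Both ideas are familiar from the theory of quantum expanders. In particular, Pisier \cite{Pi} constructs $2^{\Omega(b^2)}$ well-separated tuples of unitary matrices of order $b$. The next two lemmas give the rational and constructive forms needed here.

\begin{lem}\label{lem:code}
There is a constant $\theta>0$ with the following property. Let $M\ge2$, $t=\lceil\sqrt{\log_2M}\,\rceil$ and $b\ge8t$. In time polynomial in $M$ and $b$, one can construct rational orthogonal $b\times b$ matrices $F_1,\dots,F_M$ with $\av{F_a-F_{a'}}\ge\theta$ for $a\ne a'$.
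\end{lem}
\begin{proof}
Let $l=4t$. At least half of the matrices in $\{\pm1\}^{l\times l}$ have norm at most $\nu$, for an integer $\nu=O(\sqrt l)$. By Hoeffding's inequality, at most a fraction $e^{-l^2/8}$ of all sign matrices lie within Hamming distance $l^2/4$ of a given one. Since $\frac12e^{2t^2}\ge2^{t^2}\ge M$, a greedy search finds sign matrices $G_1,\dots,G_M$ with $\|G_a\|\le\nu$ and $\|G_a-G_{a'}\|_F\ge l$. It takes time $2^{O(t^2)}=M^{O(1)}$.

Let $K_a$ be the $b\times b$ matrix with $\lfloor b/(2l)\rfloor$ diagonal blocks equal to $\nu^{-1}\left(\begin{smallmatrix}0&G_a\\-G_a^T&0\end{smallmatrix}\right)$ and zeros elsewhere. It is skew-symmetric, $\|K_a\|\le1$, and $\av{K_a-K_{a'}}^2\ge l/(2\nu^2)=\Omega(1)$. The Cayley transforms $F_a=2(I+K_a)^{-1}-I$ are rational and orthogonal. Moreover,
\[
2(K_{a'}-K_a)=(I+K_a)(F_a-F_{a'})(I+K_{a'}),\qquad\|I+K_a\|\le\sqrt2 .
\]
Hence $\av{F_a-F_{a'}}\ge\av{K_a-K_{a'}}$.
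\end{proof}

\begin{lem}\label{lem:rigid}
Let $E$ be a finite set, and let $q\ge4$ be a power of two with $q>|E|$. In time polynomial in $q$, one can find an integer $b\in[q,2q]$, permutation matrices $\Pi_1,\Pi_2$, and diagonal sign matrices $\Sigma_e$ for $e\in E$, all of order $b$, with the following property. For all $e,e'\in E$ and $Z\in\R^{b\times b}$,
\[
\|Z-Z^0\|_F^2=O\Big(\sum_{s=1,2}\|\Pi_sZ-Z\Pi_s\|_F^2+\|\Sigma_eZ-Z\Sigma_{e'}\|_F^2\Big),
\]
where $Z^0=(\tr Z/b)I$ if $e=e'$, and $Z^0=0$ otherwise.
\end{lem}
\begin{proof}
Choose a prime $p$ with $q<p<2q$, and let $b=p+1$. Let $\Pi_s$ describe the action of the generator $g_s$ from (F3) on the $b$ points of the projective line over $\mathbb F_p$. The diagonal of $\Sigma_e$ is a nonconstant row of the Sylvester--Hadamard matrix of order $q$, followed by ones. Different elements $e$ receive different rows.

The group ${\rm SL}_2(\mathbb F_p)$ has two orbits on ordered pairs of points, namely the diagonal and its complement. Let $\bar Z$ be obtained by averaging the entries of $Z$ over each orbit. By (F3),
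\[
\lambda\|Z-\bar Z\|_F^2\le\sum_{s=1,2}\|\Pi_sZ-Z\Pi_s\|_F^2 .
\]
There are at least $q(q/2-1)\ge b^2/16$ pairs $x\ne y$ with $(\Sigma_e)_{xx}\ne(\Sigma_{e'})_{yy}$. If $e\ne e'$, there are also $q/2\ge b/4$ such pairs with $x=y$. Consequently,
\[
\tfrac12\|\bar Z-Z^0\|_F\le\|\Sigma_e\bar Z-\bar Z\Sigma_{e'}\|_F\le\|\Sigma_eZ-Z\Sigma_{e'}\|_F+2\|Z-\bar Z\|_F .
\]
The triangle inequality completes the proof.
\end{proof}

We can now express a constraint graph of any size by ten matrix equations.

\begin{thm}\label{thm:csp}
Consider a bipartite constraint graph with $M\ge2$, nonempty relations and maximum degree $\Delta$. In time polynomial in $|E|$ and $M$, one can construct a rational instance of $(\Pk)$ that satisfies (\ref{norm}) with $\kappa=2$, such that
\[
k=O\big(|E|^2\sqrt{\log M}\big),\qquad n\ge2\sum_e|R_e|,\qquad v(\Pk)\le-\Omega\big((\gamma/\Delta)^4\big),
\]
and $v(\Pk)=0$ if $\gamma=0$.
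\end{thm}
\begin{proof}
Let $t$ be as in Lemma \ref{lem:code}, and let $q$ be the least power of two exceeding $\max\{8t,|E|\}$. Apply Lemma \ref{lem:rigid}, and then Lemma \ref{lem:code} with the resulting $b$. Put $d=|E|b$. All blocks below have order $b$.

The following matrices have blocks indexed by the pairs $(e,\alpha)$ with $e\in E$ and $\alpha=(\alpha_1,\alpha_2)\in R_e$:
\[
\Pi_s^+=\diag(\Pi_s),\qquad\Sigma^+=\diag(\Sigma_e),\qquad A_s=\diag(F_{\alpha_s})\qquad(s=1,2).
\]
The matrices $\Pi_s^-=\diag(\Pi_s)$ and $\Sigma^-=\diag(\Sigma_e)$ have blocks indexed by $e\in E$. Let $\tau_1$ be a permutation of $E$ with one cycle for each left vertex, running through the edges at that vertex. Define $\tau_2$ in the same way for the right vertices. Let $\Theta_s$ be the $d\times d$ block permutation matrix of $\tau_s$. All these matrices are orthogonal.

Consider the equations
\begin{equation}\label{ten}
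\begin{gathered}
Y^TY=I,\qquad Y^T\Sigma^+Y=\Sigma^-,\\
Z_s^TZ_s=I,\qquad Y^T\Pi_s^+Y=\Pi_s^-,\qquad Y^TA_sY=Z_s,\qquad Z_s^T\Theta_sZ_s=\Theta_s\qquad(s=1,2).
\end{gathered}
\end{equation}
We regard them as equations in the single isometry $U=\frac13(Y^T,2Z_1^T,2Z_2^T)^T$. After division by $12$, they form a system of type $(1,10,N,d)$ with $N=b\sum_e|R_e|+2d$. Theorem \ref{thm:tr} applies with $r=21$ and gives the stated sizes. It remains to show that $\gamma=0$ implies $\rho=0$, and that $\gamma=O(\Delta\rho)$.

Suppose that a labeling satisfies all relations, and let $\alpha(e)$ be the pair of labels on $e$. Let $Y$ have the block $I$ in each position $((e,\alpha(e)),e)$ and zeros elsewhere, and let $Z_s=\diag(F_{\alpha(e)_s})$. Then (\ref{ten}) holds and $U$ is an isometry. So $\rho=0$.

In general, take $U$ attaining the residual $\rho$. The matrices $Y,Z_1,Z_2$ have norm at most $3$. By (\ref{polar}), we may replace them by their polar factors, and (\ref{ten}) still holds within $O(\rho)$. By (\ref{iso}), each of
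\begin{equation}\label{four}
\av{\Pi_s^+Y-Y\Pi_s^-},\quad\av{\Sigma^+Y-Y\Sigma^-},\quad\av{A_sY-YZ_s},\quad\av{\Theta_sZ_s-Z_s\Theta_s}
\end{equation}
is then $O(\sqrt\rho)$.

Apply Lemma \ref{lem:rigid} to every block of $Y$, and use the first two bounds in (\ref{four}). We obtain $\av{Y-Y^0}=O(\sqrt\rho)$, where $Y^0$ has a scalar block $y_{e,\alpha}I$ in each position $((e,\alpha),e)$ and zeros elsewhere. Replace each vector $(y_{e,\alpha})_{\alpha\in R_e}$ by a nearest unit vector. Since the columns of $Y$ are unit vectors, this at most doubles $\av{Y-Y^0}$. We now have $\sum_\alpha y_{e,\alpha}^2=1$ for each $e$.

Define
\[
\delta_s(e,\alpha)=\|F_{\alpha_s}-(Z_s)_{ee}\|_F^2+\sum_{e'\ne e}\|(Z_s)_{ee'}\|_F^2 .
\]
The third bound in (\ref{four}) gives
\[
\sum_{e,\alpha}y_{e,\alpha}^2\,\delta_s(e,\alpha)=\|A_sY^0-Y^0Z_s\|_F^2=O(\rho d).
\]
For each $e$, choose $\alpha(e)\in R_e$ minimizing $\delta_1(e,\cdot)+\delta_2(e,\cdot)$, and put $Z_s'=\diag(F_{\alpha(e)_s})$. A minimum is at most a weighted average, so $\av{Z_s-Z_s'}=O(\sqrt\rho)$. The last bound in (\ref{four}) now yields
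\begin{equation}\label{bad}
\frac1{|E|}\sum_{s=1,2}\sum_{e\in E}\av{F_{\alpha(e)_s}-F_{\alpha(\tau_se)_s}}^2=\sum_{s=1,2}\av{\Theta_sZ_s'-Z_s'\Theta_s}^2=O(\rho).
\end{equation}

Each edge $e$ proposes the labels $\alpha(e)$ for its ends. Call a vertex bad if it receives two different proposals. By Lemma \ref{lem:code}, the cycle of a bad vertex contributes at least $\theta^2/|E|$ to (\ref{bad}). Thus there are $O(\rho|E|)$ bad vertices. Give every other vertex its proposed label. Only edges at bad vertices can be violated, and so $\gamma=O(\Delta\rho)$.
\end{proof}

\begin{thm}\label{thm:fixed}
There is a constant $\epsilon_0>0$ such that the following holds for the problem of approximating $v(\Pk)$ within $\epsilon_0$, on rational instances satisfying (\ref{norm}) with $\kappa=2$.
\begin{enumerate}
\item[(i)] The problem is NP-hard.
\item[(ii)] Under ETH, it cannot be solved in time $2^{o(k^2)}L^{O(1)}$.
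\item[(iii)] Under ETH, for every computable nondecreasing unbounded $\omega$, it cannot be solved in polynomial time on the instances with $k\le\omega(n)\sqrt{\log n}$.
\end{enumerate}
\end{thm}
\begin{proof}
Take a constraint graph from (F1). If some relation is empty, then $\gamma>0$ and we can answer at once. Otherwise, delete the labels that occur in no relation. The case $M=1$ is trivial, so we may apply Theorem \ref{thm:csp}. The resulting instance has $n\ge M$ and $k^2\le c_1|E|^4\log M$ for a constant $c_1$. Its value is $0$ if $\gamma=0$, and is at most $-3\epsilon_0$ if $\gamma\ge\gamma_0$, for a suitable constant $\epsilon_0$. This proves (i).

Suppose that an algorithm runs in time $2^{k^2/\omega(k)}L^{O(1)}$. If $\omega(k)\ge|E|^4$, the first factor is $M^{O(1)}$. Otherwise $k$, and hence that factor, is bounded by a computable function of $|E|$. In both cases the time is $\phi(|E|)M^{O(1)}$, contrary to (F1). This proves (ii).

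For (iii), if $\omega(n)^2\ge c_1|E|^4$, then $k\le\omega(n)\sqrt{\log n}$ and the assumed polynomial algorithm applies. Otherwise $M\le n$ is bounded by a computable function of $|E|$, and we can try all labelings. Again (F1) is contradicted.
\end{proof}

\subsection{Variable accuracy}

Theorem \ref{thm:fixed} leaves open a bound such as $\phi(k)/\epsilon$ or $\phi(k)/\epsilon^k$ on the number of SDP subproblems. These would be the direct analogues of the bound in \cite{WWX}. We exclude them by storing a clique of size $\Omega(k^2)$ in a $k$-dimensional subspace.

\begin{thm}\label{thm:var}
Assume ETH, and let $\phi$ be computable. No algorithm approximates $v(\Pk)$ within a given $\epsilon$ in time $\phi(k)(L/\epsilon)^{o(k^2)}$ on all rational instances satisfying (\ref{norm}) with $\kappa=2$.
\end{thm}
\begin{proof}
Consider the $K$-clique problem for a graph on $[M]$. By adding $O(K)$ vertices adjacent to all others, we may assume that $K=g^2$, where $g$ is a perfect square. Let $A_{aa'}=0$ if $a$ and $a'$ are adjacent, and $A_{aa'}=1$ otherwise, including when $a=a'$. Let $\ell=(1,\dots,M)^T$ and $\Gamma=\diag(\ell)$.

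The unknowns are $2g$ unit vectors in $\R^{gM}$, written in blocks of length $M$ as
\[
u_i=g^{-1/2}(p_{i1};\dots;p_{ig}),\qquad w_j=g^{-1/2}(q_{1j};\dots;q_{gj})\qquad(1\le i,j\le g).
\]
On each pair $(u_i,w_j)$ we impose the four equations
\begin{gather}
p_{ij}^Tq_{ij}=1,\qquad p_{ij}^T\Gamma q_{ij}=\ell^Tp_{ij},\qquad p_{ij}^T\Gamma^2q_{ij}=(\ell^Tp_{ij})(\ell^Tq_{ij}),\label{cell}\\
\sum_{(i',j')\ne(i,j)}p_{ij'}^TA\,q_{i'j}=0 .\label{cross}
\end{gather}
After division by an integer of size $(gM)^{O(1)}$, they form a system of type $(2g,4,gM,1)$. If the $g^2$ vertices $a_{ij}$ form a clique, then the coordinate vectors $p_{ij}=q_{ij}={\bf e}_{a_{ij}}$ give a solution.

Conversely, suppose that (\ref{cell}) and (\ref{cross}) hold within $\delta\le1$. We write $\lesssim$ for an inequality up to a factor $(gM)^{O(1)}$. Since $\sum\|p_{ij}\|^2=\sum\|q_{ij}\|^2=g^2$, the first equation in (\ref{cell}) gives $\sum\|p_{ij}-q_{ij}\|^2\le2g^2\delta$. Fix $i,j$, and put $p=p_{ij}$ and $\mu=\ell^Tp$. Then
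\[
|p^Tp-1|+|p^T\Gamma p-\mu|+|p^T\Gamma^2p-\mu^2|\lesssim\sqrt\delta,
\]
and therefore $\|(\Gamma-\mu I)p\|^2\lesssim\sqrt\delta$. At most one integer is at distance less than $\frac12$ from $\mu$. Hence there is $a_{ij}\in[M]$ such that $p$ is at distance $\lesssim\delta^{1/4}$ from ${\bf e}_{a_{ij}}$ or from $-{\bf e}_{a_{ij}}$.

Take $\delta=(gM)^{-c}$ with a large constant $c$. The second equation in (\ref{cell}) excludes the minus sign. Equation (\ref{cross}) then shows that the nonnegative integer $\sum_{(i',j')\ne(i,j)}A_{a_{ij'}a_{i'j}}$ is less than $1$, so it vanishes. Any two distinct cells of the $g\times g$ array can be written as $(i,j')$ and $(i',j)$ with $(i',j')\ne(i,j)$. Thus the $a_{ij}$ form a $K$-clique.

So $\rho=0$ if there is a $K$-clique, and $\rho\ge(gM)^{-O(1)}$ otherwise. By Theorem \ref{thm:tr}, we can decide which case holds by approximating an instance with $k=18g$ and $L/\epsilon=(gM)^{O(1)}$. Since $k^2=324K$, the assumed algorithm would contradict (F2).
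\end{proof}

\begin{rem}\label{rem:GP}
The inequality $v(\Pk)\ge\tau$ holds if and only if
\[
\|X^TX-I\|_F^2+\|(X^TWX)Z-X^TBX\|_F^2+\big(\tr Z+\tr(X^TDX)-k\tau-s^2\big)^2
\]
has a real zero $(X,Z,s)$. This is a quartic polynomial in $O(k^2)$ polynomials of degree at most two. By \cite[Theorem 1.2]{GP}, the question can be decided in time $n^{O(k^2)}$ times a polynomial in the input length. Theorem \ref{thm:var} and bisection on $\tau$ show that, under ETH, this exponent has the optimal order.
\end{rem}

\section{A matching algorithm}

We now show that a search over $O(k^2)$ parameters suffices, with a cost per step that is polynomial of fixed degree. The purpose is to match the lower bounds; for $k=1$, the methods of \cite{WWX,WX} are much faster. The ingredients are nets of Lagrange multipliers, a random linear perturbation and Gaussian rounding, each of which is a standard device.

In this section, $(A_1,A_2,A_3,A_4)=(I,W,B,D)$, and $\R^{n\times k}$ carries the Frobenius inner product. Let $\mathbb H$ be the space of quadruples of symmetric $k\times k$ matrices. Its dimension is $m=2k(k+1)$. We give it the norm $\|z\|_{\mathbb H}=\max_s\|z_s\|_*$, whose dual norm is $\sum_s\|\Lambda_s\|$. For $x\in\R^{n\times k}$ and $\Lambda\in\mathbb H$, put
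\[
Q(x)=(x^TA_sx)_{s=1}^4,\qquad H_\Lambda x=\sum_sA_sx\Lambda_s .
\]
The operator $H_\Lambda$ is symmetric, $\|H_\Lambda\|\le\sum_s\|\Lambda_s\|$, and $\Lambda\bullet Q(x)=x\bullet H_\Lambda x$. Also,
\begin{equation}\label{lip}
\|Q(x)\|_{\mathbb H}=\|x\|_F^2,\qquad\|Q(x)-Q(x')\|_{\mathbb H}\le(\|x\|_F+\|x'\|_F)\|x-x'\|_F .
\end{equation}
For an operator $Y\succeq0$ on $\R^{n\times k}$, let $\mathcal Q(Y)=\mathbb E\,Q(\xi)$ with $\xi\sim N(0,Y)$. Then $\mathcal Q$ is linear, $\Lambda\bullet\mathcal Q(Y)=H_\Lambda\bullet Y$, and $\|\mathcal Q(Y)\|_{\mathbb H}=\tr Y$.

We need $\zeta$-nets of norm balls of bounded radius. For a Euclidean ball in dimension $p$, a lattice gives a net of size $O(1/\zeta)^p$. For the spectral unit ball of symmetric matrices, take the lattice of mesh $c\zeta/\sqrt k$, with a small constant $c$, inside the Frobenius ball of radius $2\sqrt k$. It has $O(1/\zeta)^{k(k+1)/2}$ points, and unbiased random rounding of the entries shows that it is a $\zeta$-net. For the trace norm, each matrix $z$ is a product of two matrices of Frobenius norm $\|z\|_*^{1/2}$, so symmetrized products of points from a Euclidean net suffice.

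\medskip\noindent{\bf The multiplier search algorithm}
\begin{itemize}
\item[] {\bf Step 0.} Set $\eta=c_0\epsilon^2/\kappa^4$ for a small constant $c_0$. Put $\vartheta=\eta^2/k^2$ and $\mathcal Y=\{Y:0\preceq Y\preceq\vartheta I\}$. Construct an $(\eta^5/2)$-net $\mathcal N$ of the dual unit ball, in the dual norm, with $|\mathcal N|\le\eta^{-6m}$. Construct an $\eta$-net $\mathcal M$ of the ball $\|w\|_{\mathbb H}\le2$.

\item[] {\bf Step 1.} For each $w\in\mathcal M$, solve the SDP $\min_{Y\in\mathcal Y}\|\mathcal Q(Y)-w\|_{\mathbb H}$. Let $Y_w$ be a solution, and draw $\xi_w\sim N(0,Y_w)$.

\item[] {\bf Step 2.} For each $\Lambda\in\mathcal N$, let $\mathcal L$ be the span of the eigenvectors of $H_\Lambda$ with eigenvalues below $-\eta/2$. Draw $g\sim N(0,\vartheta I_{\mathcal L})$ independently, and perform Step 3.

\item[] {\bf Step 3.} For each $\Lambda'\in\mathcal N$, let $H$ be the compression of $H_{\Lambda'}$ to $\mathcal L$. Let $\mathcal K$ be the span of its eigenvectors with eigenvalues in $[-\eta^4,\eta^4]$. Write $g=g_0+g_1$ with $g_0\in\mathcal K$ and $g_1\perp\mathcal K$. If $\dim\mathcal K\le7m$, list all points $u=u_0+\eta H^{-1}g_1$, where $u_0$ runs over an $\eta$-net of the ball of radius $2$ in $\mathcal K$. Here $H$ is inverted on the orthogonal complement of $\mathcal K$ in $\mathcal L$.

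\item[] {\bf Step 4.} For every listed $u$ and every $w\in\mathcal M$, compute a polar factor $X$ of $u+\xi_w$. Return one with the largest value $f(X)$.
\end{itemize}

\begin{thm}\label{thm:alg}
Assume (\ref{norm}) and $0<\epsilon\le\frac12$. With probability at least $2/3$, the algorithm returns an isometry $X$ with $f(X)\ge v(\Pk)-\epsilon$. It solves $(\kappa/\epsilon)^{O(k^2)}$ SDP and eigenvalue problems of order $O(nk)$. For rational data, it can be implemented in time $(\kappa/\epsilon)^{O(k^2)}L^{O(1)}$.
\end{thm}
\begin{proof}
All nets have $\eta^{-O(m)}$ points, which gives the count. Let $X^*$ be optimal and put $z=Q(X^*/\sqrt k)$. We show that, with the stated probability, some $x=u+\xi_w$ satisfies $\|Q(x)-z\|_{\mathbb H}=O(\eta)$.

\emph{The first multiplier.} Let $(\bar x,\bar Y)$ minimize
\[
\eta\|x\|_F^2+\|Q(x)+\mathcal Q(Y)-z\|_{\mathbb H}\qquad\text{over }\R^{n\times k}\times\mathcal Y .
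\]
The value at $(X^*/\sqrt k,0)$ is $\eta$. Hence
\begin{equation}\label{one}
\|\bar x\|_F\le1,\qquad\|Q(\bar x)+\mathcal Q(\bar Y)-z\|_{\mathbb H}\le\eta,\qquad\tr\bar Y\le2 ,
\end{equation}
where the last bound comes from the trace of the first component. The first-order condition for a norm composed with a smooth map \cite[Chapter 10]{RW} gives $\bar\Lambda$ in the dual unit ball such that $H_{\bar\Lambda}\bar x=-\eta\bar x$ and $\bar Y$ minimizes $H_{\bar\Lambda}\bullet Y$ over $\mathcal Y$. So $\bar Y$ equals $\vartheta I$ on the negative eigenspace of $H_{\bar\Lambda}$, and this eigenspace has dimension at most $2/\vartheta$.

Fix $\Lambda\in\mathcal N$ with $\|H_\Lambda-H_{\bar\Lambda}\|\le\eta^5$, and consider its subspace $\mathcal L$ and vector $g$. The form $H_{\bar\Lambda}$ is negative definite on $\mathcal L$, so $\dim\mathcal L\le2/\vartheta$. Moreover, $\|(H_\Lambda+\eta I)\bar x\|_F\le\eta^5$, while $H_\Lambda+\eta I\succeq\frac\eta2I$ on $\mathcal L^\perp$. Thus the projection $x'$ of $\bar x$ onto $\mathcal L$ satisfies $\|x'-\bar x\|_F\le\eta$.

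\emph{The second multiplier.} Since $\mathbb E\|g\|_F^2\le2$, we have $\|g\|_F\le7$ except with probability at most $2/49$. For each fixed $\Lambda'\in\mathcal N$, the space $\mathcal K$ does not depend on $g$. A standard Gaussian vector in $\R^p$ has norm at most $t\sqrt p$ with probability at most $(t\sqrt e)^p$. If $\dim\mathcal K>7m$, we apply this with $p=7m\ge k^2$ and $t=4\eta^2$ to get
\[
\Pr\big(\|g_0\|_F\le4\eta^3\big)\le(4\sqrt e\,\eta^2)^{7m}\le\eta^{7m}.
\]
By a union bound, except with probability at most $\eta^m$,
\begin{equation}\label{small}
\|g_0\|_F\le4\eta^3\ \text{ implies }\ \dim\mathcal K\le7m,\qquad\text{for every }\Lambda'\in\mathcal N .
\end{equation}
Assume from now on that (\ref{small}) holds and $\|g\|_F\le7$.

Let $\bar u$ minimize the coercive function $\|Q(u)-Q(x')\|_{\mathbb H}-2\eta\,g\bullet u$ over $u\in\mathcal L$. Comparison with $u=x'$ gives
\[
\|\bar u\|_F^2-1\le\|Q(\bar u)-Q(x')\|_{\mathbb H}\le14\eta(\|\bar u\|_F+1).
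\]
So $\|\bar u\|_F\le2$ and $\|Q(\bar u)-Q(x')\|_{\mathbb H}\le42\eta$. By the first-order condition, there is $\tilde\Lambda$ in the dual unit ball such that the projection of $H_{\tilde\Lambda}\bar u$ onto $\mathcal L$ is $\eta g$. For a nearest $\Lambda'\in\mathcal N$, we therefore have
\[
\|H\bar u-\eta g\|_F\le2\eta^5 .
\]
Projecting onto $\mathcal K$ gives $\|g_0\|_F\le4\eta^3$, so $\dim\mathcal K\le7m$ by (\ref{small}). Projecting onto the complement shows that the component of $\bar u$ orthogonal to $\mathcal K$ is within $2\eta$ of $\eta H^{-1}g_1$. Hence Step 3 lists a point $u$ with $\|u-\bar u\|_F\le3\eta$. By (\ref{lip}),
\begin{equation}\label{two}
\|u\|_F\le3,\qquad\|Q(u)-Q(\bar x)\|_{\mathbb H}=O(\eta).
\end{equation}

\emph{Rounding.} Fix $w\in\mathcal M$ within $\eta$ of $\mathcal Q(\bar Y)$. Then
\begin{equation}\label{three}
\|\mathcal Q(Y_w)-\mathcal Q(\bar Y)\|_{\mathbb H}\le3\eta,\qquad\tr Y_w\le3 .
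\end{equation}
The matrix $\xi=\xi_w$ is independent of $u$. Let $C_i$ be the covariance matrix of its $i$-th column $\xi_i$, and put $C=\sum_iC_i$. Then $\|C\|\le k\vartheta=\eta^2/k$ and $\tr C\le3$.

Let $A$ be one of the $A_s$. A quadratic form with matrix $N$ in a standard Gaussian vector has variance at most $2\|N\|_F^2$. Hence ${\rm Var}(\xi_i^TA\xi_j)\le2\tr(C_iAC_jA)$, and we obtain
\[
\mathbb E\|\xi^TA\xi-\mathbb E\,\xi^TA\xi\|_F^2\le2\tr(CACA)\le\frac{6\eta^2}k,\qquad
\mathbb E\|u^TA\xi\|_F^2=\tr(u^TACAu)\le\frac{9\eta^2}k .
\]
For $k\times k$ matrices, $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$. By Markov's inequality, with probability at least $9/10$,
\[
\|Q(u+\xi)-Q(u)-\mathcal Q(Y_w)\|_{\mathbb H}=O(\eta).
\]
Together with (\ref{one}), (\ref{two}) and (\ref{three}), this shows that $x=u+\xi$ satisfies $\|Q(x)-z\|_{\mathbb H}=O(\eta)$. The total failure probability is below $1/3$.

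Let $X$ be a polar factor of $x$. Since $z_1=I/k$, the last inequality in (\ref{polar}) gives $\|X/\sqrt k-x\|_F=O(\sqrt\eta)$. So $\|Q(X/\sqrt k)-z\|_{\mathbb H}=O(\sqrt\eta)$. The inverses of $X^TWX$ and $X^{*T}WX^*$ have norm at most $\kappa$. Consequently,
\[
|f(X)-f(X^*)|\le(\kappa^2+\kappa+1)\,\|Q(X/\sqrt k)-z\|_{\mathbb H}=O(\kappa^2\sqrt\eta),
\]
which is at most $\epsilon$ if $c_0$ is small enough.

\emph{Finite precision.} The estimates above leave room for inexact computation. Inequality (\ref{three}) allows an error $\eta$ in each SDP, which the ellipsoid method attains in polynomial time. Jacobi's method with rational rotations gives, in polynomial time, an exact spectral decomposition of an operator within $\eta^5/2$ of the given one. The mesh of $\mathcal N$ leaves room for this error. The points $u+\xi_w$ are $\eta^{-3}$-Lipschitz functions of the Gaussian vectors, and no branching before Step 4 depends on those vectors, so they may be rounded. In Step 4, it suffices to find a rational isometry $X$ for which $\|X/\sqrt k-x\|_F$ is within $\eta$ of its minimum. An approximate singular value decomposition provides one. Each of these operations takes time polynomial in $L$ and $1/\eta$.
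\end{proof}

\section{Conclusions}

For one vector, the sum of two generalized Rayleigh quotients can be maximized by a search over one parameter. For a $k$-dimensional subspace, with bounded and well-conditioned data, randomized time $(1/\epsilon)^{O(k^2)}L^{O(1)}$ suffices. Under the randomized form of ETH, the order $k^2$ of the exponent is optimal, both at a fixed small accuracy and when an arbitrary computable factor $\phi(k)$ is allowed. Under the same hypothesis, randomized polynomial-time approximation schemes exist up to $k=O(\sqrt{\log n})$ and no further. Our constants are far from practical, and the best exponent of $1/\epsilon$ for a particular small $k$, such as $k=2$, is not determined here.

\end{document}
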